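# Gaussian Interference Networks with General Message Sets: An Alignment Scheme on Algebraic Curves

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the Degrees of Freedom (DoF) of a Gaussian network with $K$ transmitters and $J$ receivers, in which any subset of transmitters may have a message for any subset of receivers. Every node has one antenna. The complex gains are constant, known to all nodes, and algebraically independent over $\mathbb Q$, which holds almost everywhere. We prove an inner bound for arbitrary message sets by aligning interference on algebraic curves, and derive three consequences. First, suppose that each set in a given family of transmitter sets has a message for each receiver. If $J\ge K^{3K}$, we determine the sum DoF exactly, and it depends only on the sizes of the connected components of the family. In this regime, sharing messages between neighbors along a chain is as good as full cooperation. Second, for $J\le3$ we determine the entire DoF region for every $K$ and every message set. Third, for networks with many transmitters, we show that cooperation in pairs can gain an unbounded number of DoF.

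## I. INTRODUCTION

Khosravi-Farsani and Marvasti [1] introduced the Interference Network with General Message Sets (IN-GMS). It contains the interference, broadcast, cognitive and X channels as special cases. They asked for one systematic transmission strategy for all message sets and all network sizes, and worked out a random coding scheme for two transmitters and two receivers.

For Gaussian networks, later work showed that interference alignment is essential [2]. The sum DoF of the X network is $KJ/(K+J-1)$ [3]. The DoF region is known for general demands with one message per transmitter [4], for X networks with two receivers [5], and for the nine-message $2\times2$ network [6]. Disjoint cooperating groups behave as multi-antenna transmitters, as studied in [7].

Much less is known when the cooperating groups *overlap* [8], which is the distinctive feature of the IN-GMS. The standard test case is the cooperative X network, where every set of $\tau$ transmitters has a message for every receiver. It also describes delivery from transmitter caches [9], [10]. For $\tau\le J-2$, the schemes known to us achieve at most
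$$\frac{KJ}{K+J-\tau}.\tag{1}$$
This is below $K$ whenever $\tau<K$. For $\tau=2$ it improves on the non-cooperative value by less than one DoF.

In this paper we give an inner bound for every message set (Theorem 1). For single-antenna nodes with algebraically independent gains, it yields the following results.

1. For $2\le\tau\le K$, the cooperative X network has exactly $K$ DoF once $J\ge K\lceil (K-1)/(\tau-1)\rceil^{K-1}$. For $J\ge K^{3K}$, we find the exact sum DoF for every family of cooperating sets (Theorem 2).
2. For $J\le 3$, a simple outer bound is the DoF region for all message sets. With all messages present, this bound is not tight when $K\ge3$ and $J\ge4$ (Theorem 3).
3. For $K=4J$, cooperation in pairs gains $\Omega(\sqrt J)$ DoF. For fixed $J$ and $2\le\tau\le J-2$, the gap to $J$ DoF is $O(K^{-(J-1)/(J-\tau)})$, whereas (1) leaves a gap of order $1/K$ (Theorem 4).

Several ingredients come from earlier work. Separating desired symbols from interference by their poles is the idea of cross-subspace alignment in private information retrieval [11], which was extended to curves in [12]. We also use almost invariant spaces [2] and discrete constellations [13], [14]. Our curves are obtained from the duality between divisors and moving curves [15], in a variational form related to [18]. The step we add is to regard the channel matrix itself as a point moving on a curve. This turns achievability into a question about orders of vanishing of polynomials.

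Section II gives the definitions and Section III the main results. Three algebraic lemmas are proved in the Appendix.

## II. PRELIMINARIES AND DEFINITIONS

We write $[1:K]=\{1,\dots,K\}$. A matrix $A$ has rows $A_j$ and columns $A^k$. Polynomials have complex coefficients. The *order* of a nonzero polynomial at a point is the least order of a partial derivative that does not vanish there. We use two facts.

*Limit principle.* Suppose that a sequence of nonzero polynomials of degree at most $e$ has order at least $\varepsilon_i$ at points that converge to $x_i$, for each $i$ in some index set. Then some nonzero polynomial of degree at most $e$ has order at least $\varepsilon_i$ at every $x_i$. To see this, normalize the coefficient vectors and take a convergent subsequence.

*Grid bound* [19]. A nonzero polynomial of degree at most $e$ in $r$ variables has average order at most $e/q$ on a grid $I^r$ with $|I|=q$.

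**The Gaussian IN-GMS:** Receiver $j\in[1:J]$ observes
$$Y_j=\sum_{k=1}^K H_{jk}X_k+Z_j,\qquad Z_j\sim\mathcal{CN}(0,1).$$
Each transmitter has power $P$. The complex matrix $H$ is constant and known to all nodes. Throughout the paper $H$ is *generic*, meaning that its entries are algebraically independent over $\mathbb Q$.

A message $m=(S_m,T_m)$ is known to a nonempty set $S_m$ of transmitters and is wanted by a nonempty set $T_m$ of receivers. Put $U_m=[1:J]\setminus T_m$. The messages are independent and uniform, the encoders are deterministic, and the error criterion is average error probability.

The DoF region $\mathfrak D$ is the closure of the set of tuples $d\ge0$ for which there are achievable rates with $\liminf_{P\to\infty}R_m(P)/\log P\ge d_m$ for all $m$. We write
$$b_j=1-\sum_{m:\,j\in T_m}d_m$$
for the room that receiver $j$ has left for interference.

## III. MAIN RESULTS

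Message $m$ could be zero-forced at all its unintended receivers if the channel matrix belonged to
$$\Lambda_m=\{A\in\mathbb C^{J\times K}:\ \text{some } v\ne0 \text{ supported in } S_m \text{ has } A_jv=0 \text{ for all } j\in U_m\}.$$
This is an irreducible variety. A generic matrix lies on it only if $|S_m|>|U_m|$.

We will place $H$ on an algebraic curve of matrices that meets each $\Lambda_m$ many times. Each intersection point supplies one stream for message $m$. The interference at receiver $j$ costs only the degree of row $j$ along the curve.

For a nonzero polynomial $f(A)$, let $a_j(f)$ be its degree in row $j$, and let $\nu_m(f)$ be its least order on $\Lambda_m$. On a curve where $f$ is not identically zero, $f$ has as many zeros as poles. Hence every $f$ limits the number of intersections. The next theorem says that these are the only limits on the construction.

**Theorem 1)** For generic $H$ and any message set, $\mathfrak D$ contains every $d\ge0$ such that
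$$\sum_m \nu_m(f)\,d_m\ \le\ \sum_{j} a_j(f)\,b_j\qquad\text{for every nonzero polynomial } f.\tag{2}$$

*Remarks:*

1. The choice $f=1+A_{j1}$ shows that (2) implies $b_j\ge0$.
2. Both sides of (2) are additive under products, so it suffices to check irreducible $f$.
3. Each $\Lambda_m$ is invariant under scaling rows and columns. So replacing $f$ by a nonzero *multihomogeneous* component, one that is homogeneous in every row and every column, lowers no $\nu_m$ and raises no $a_j$. When all $b_j\ge0$, it therefore also suffices to check multihomogeneous $f$.

*Proof of Theorem 1)* Fix $\eta\in(0,1)$. The following lemma is proved in the Appendix.

*Lemma 1)* If (2) holds, then there are a smooth connected complex projective curve $C$, a $J\times K$ matrix $A$ of rational functions on $C$, and a number $\lambda>0$, with these properties.

1. The entries of $A$ are algebraically independent over $\mathbb Q$.
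2. The poles of row $j$ are bounded by an effective divisor $B_j$ of degree at most $\lambda(b_j+\eta)$.
3. There are disjoint finite sets $\mathcal Z_m\subset C$, avoiding the supports of all the $B_j$, with $\big||\mathcal Z_m|/\lambda-d_m\big|\le\eta$.
4. Each $z\in\mathcal Z_m$ has a vector $v_z\in\mathbb C^K$, supported in $S_m$, such that $A_j(z)v_z=0$ exactly when $j\in U_m$.

*Encoding steps:*

*Step 1: Alignment on the curve.* Let $g$ be the genus of $C$ and put $\mathcal Z=\bigcup_m\mathcal Z_m$. Write $\mathcal L(\cdot)$ for a Riemann–Roch space. A general divisor class of degree $g-1$ is not effective. So we can choose a divisor $\Theta$ of degree $g-1$, supported away from $\mathcal Z$, with $\mathcal L(\Theta)=0$.

By Riemann–Roch, each $z\in\mathcal Z$ has a nonzero function $s_z\in\mathcal L(\Theta+z)$. Since $s_z\notin\mathcal L(\Theta)$, it has a simple pole at $z$. It is regular at the other points of $\mathcal Z$. Stream $z$ is sent along $v_zs_z$ and reaches receiver $j$ along
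$$\varphi_{jz}=(A_jv_z)\,s_z .$$

If stream $z$ is unwanted at $j$, the zero of $A_jv_z$ cancels the pole at $z$. Hence $\varphi_{jz}\in\mathcal L(\Theta+B_j)$. This space has dimension at most $\deg B_j$, because $\mathcal L(\Theta)=0$. Choose a basis $(\psi_{jl})_l$ for it and write
$$\varphi_{jz}=\sum_l c_{jzl}\,\psi_{jl},\qquad c_{jzl}\in\mathbb C .$$

If stream $z$ is wanted at $j$, then $\varphi_{jz}$ has a pole at $z$ and at no other point of $\mathcal Z$. The $\psi_{jl}$ have no poles in $\mathcal Z$. Thus the wanted $\varphi_{jz}$, together with the $\psi_{jl}$, are linearly independent over $\mathbb C$.

*Step 2: A finite constellation.* Let $V_r\subset\mathbb C$ be the $\mathbb Q$-span of all products of at most $r$ of the numbers $c_{jzl}$. Its dimension grows at most polynomially in $r$. So some $r$ satisfies $\dim V_{r+1}\le(1+\eta)p$, where $p=\dim V_r$. Let $\gamma_1,\dots,\gamma_p$ be a basis of $V_r$. For symbols $u_{zi}\in[1:Q]$, define
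$$x_k=\sum_{z\in\mathcal Z}\sum_{i=1}^p u_{zi}\,\gamma_i\,v_{z,k}\,s_z .$$
This involves only streams of messages known to transmitter $k$.

By Step 1, the noiseless output $y_j=A_jx$ determines all symbols wanted at $j$. The coefficient of each $\psi_{jl}$ in $y_j$ lies in $V_{r+1}$. In a fixed basis of $V_{r+1}$, its coordinates have a fixed denominator and size $O(Q)$. Therefore $y_j$ takes $O(Q^{E_j})$ values, where
$$E_j=p\sum_{m:\,j\in T_m}|\mathcal Z_m|+(1+\eta)p\deg B_j\le p\lambda(1+O(\eta)).$$
Fix $Q$ large enough that every $y_j$ takes at most $M=Q^{p\lambda(1+O(\eta))}$ values.

*Step 3: Passing to the actual channel.* The assignment $A\mapsto H$ defines a field isomorphism $\mathbb Q(A)\to\mathbb Q(H)$. The field $\mathbb C$ is algebraically closed and has infinite transcendence degree over $\mathbb Q(H)$. So this isomorphism extends to an embedding into $\mathbb C$ of the field generated by $A$ and the finitely many functions $\gamma_iv_{z,k}s_z$.

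Apply the embedding. The $x_k$ become complex numbers, and $y_j=H_jx$. Both conclusions of Step 2 persist, because the embedding is injective.

*Step 4: Layering.* Take $L=\lfloor(1-\eta)\log P/\log M\rfloor$ independent uniform copies of the symbols. Let $\theta_1,\dots,\theta_L$ be independent, uniform on the unit disc, and known to all nodes. Transmitter $k$ sends
$$X_k=\beta\sum_{\ell=1}^L\theta_\ell\,x_k^{(\ell)},\qquad \beta=c\sqrt P/L,$$
where the constant $c$ is small enough to meet the power constraint.

*Decoding steps:* Receiver $j$ considers the at most $M^L$ possible sequences $(y_j^{(\ell)})_\ell$. It selects the one for which $\beta\sum_\ell\theta_\ell y_j^{(\ell)}$ is nearest to $Y_j$, and reads off its symbols.

*Analysis of error probability:* Let $\delta>0$ be a lower bound on the distance between distinct values of any $y_j$. It does not depend on $P$. An error requires a competing point within distance $2|Z_j|$ of the true point. A given competitor differs from the true sequence in some layer $\ell$. Conditioning on everything except $\theta_\ell$ bounds its probability by $4|Z_j|^2/(\beta\delta)^2$. The total error probability is thus $O(L^2M^L/P)$, which tends to zero.

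For each $P$, fix a value of $\theta$ that attains this bound. Use an independent random outer code for each message, and decode each wanted message separately. By Fano's inequality, message $m$ achieves the rate $(1-o(1))Lp|\mathcal Z_m|\log Q$. This is at least $(d_m-O(\eta))\log P$ for large $P$. Let $\eta\to0$. ∎

Next we state an outer bound. It is the usual genie-aided bound, and special cases appear in [3], [8], [10].

*Lemma 2)* Every $d\in\mathfrak D$ satisfies
$$\sum_{m:\ S_m\subseteq S,\ U\subseteq U_m}d_m\ \le\ \sum_{j\in U}b_j\tag{3}$$
for all $S\subseteq[1:K]$ and $U\subseteq[1:J]$ with $|S|=|U|\ge1$.

*Proof:* Consider reliable codes of large length $n$. Let $[\cdot]$ round real and imaginary parts, and let $\mathsf H$ denote entropy. All $O(\cdot)$ constants are independent of $P$. The rounded values of a set of linear forms in $X^n$ determine those of any fixed form in their span up to $O(n)$ bits.

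Let $W_{(j)}$ be the messages wanted at $j$. The rounding error is bounded, so $I(X^n;Y_j^n\mid[H_jX^n])=O(n)$. Fano's inequality then gives $\mathsf H(W_{(j)}\mid[H_jX^n])=O(n)$. The power constraint gives $\mathsf H([H_jX^n])\le n\log P+O(n)$. Hence, for any collection $W$ of messages,
$$\mathsf H([H_jX^n]\mid W_{(j)})\le n\Big(\log P-\sum_{m:\,j\in T_m}R_m\Big)+O(n),\qquad
\mathsf H([X^n]\mid W)\ge n\sum_{m\notin W}R_m-O(n).\tag{4}$$

Let $W$ consist of the messages not counted on the left of (3). It determines $X_k^n$ for $k\notin S$, and it contains $W_{(j)}$ for $j\in U$. The submatrix of $H$ on $U\times S$ is invertible. Therefore
$$\mathsf H([X^n]\mid W)\le\sum_{j\in U}\mathsf H([H_jX^n]\mid W_{(j)})+O(n).$$
Now (3) follows from (4). ∎

We now come to a class of networks for which the scheme is optimal.

*Definition:* Let $\mathcal S$ be a family of nonempty sets that covers $[1:K]$. In the *cooperative X network* of $\mathcal S$, each $S\in\mathcal S$ has one message for each single receiver. Join two transmitters if some $S\in\mathcal S$ contains both, and let $K_1,\dots,K_c$ be the sizes of the connected components. The network has *order $\tau$* if $\mathcal S$ consists of all sets of size $\tau$.

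**Theorem 2)** Let $K\ge2$ and let $H$ be generic.

(a) For every $\mathcal S$ and every $J\ge K^{3K}$, the sum DoF of the cooperative X network is
$$\frac{J\rho}{1+\rho},\qquad\text{where}\quad \rho=\sum_{i=1}^c\frac{K_i}{J-K_i}.\tag{5}$$
In particular, it equals $K$ if $\mathcal S$ is connected.

(b) If $2\le\tau\le K$ and $J\ge K\lceil(K-1)/(\tau-1)\rceil^{K-1}$, the network of order $\tau$ has sum DoF $K$.

*Remarks:*

1. In the regime of (a), merging each component into one multi-antenna transmitter does not increase the sum DoF.
2. For $K=3$, $\tau=2$ and $J=12$, part (b) gives $3$, whereas (1) gives $36/13$. For large $K$ the thresholds on $J$ are large and the numerical gain over (1) is small. Theorem 4 treats a regime where the gain is unbounded.

The proof uses two lemmas, both proved in the Appendix.

*Lemma 3)* Let $F$ be a nonzero polynomial in column vectors $G^1,\dots,G^K$, and possibly in further variables. Suppose that it is homogeneous of degree $\alpha_k$ in $G^k$. Let $w_S$ be its least order on the set where the columns indexed by $S$ are linearly dependent. Put $\delta_{lk}=\alpha_l-w_{\{k,l\}}$ for $k\ne l$.

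(a) For $l\in S$, the substitution $G^l\mapsto G^l+\sum_{k\in S\setminus\{l\}}t_kG^k$ produces a polynomial of total degree exactly $\alpha_l-w_S$ in the $t_k$.

(b) For distinct $l,i,k$, we have $\delta_{lk}\le\delta_{li}+\delta_{ik}$.

*Lemma 4)* Let $K\ge2$, let $q$ be a positive integer, and let $J\ge Kq^{K-1}$. Suppose that for each $A$ in a dense set of $J\times K$ matrices there is a nonzero polynomial in a $K\times(K-1)$ matrix $G$, of degree at most $e$, which for every $j$ has order at least $\varepsilon_j$ wherever $A_jG=0$. Then
$$\frac1J\sum_j\varepsilon_j\le \frac{e}{Kq}.$$

*Proof of Theorem 2)* For the converse, let $d^{(i)}$ be the total DoF of the messages from component $i$, and let $d_\Sigma=\sum_id^{(i)}$. Take $S$ in (3) to be that component, and average over $U$. This gives
$$(J-K_i)\,d^{(i)}\le K_i(J-d_\Sigma).$$
Hence $d_\Sigma\le\rho(J-d_\Sigma)$, which is the upper bound in (a). With one component, the displayed inequality reads $d_\Sigma\le K$, which is the upper bound in (b).

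For the direct part, write $\nu_{S,j}$ for $\nu_{(S,\{j\})}$. Given a probability distribution $p$ on sets of transmitters, put
$$\bar\nu(f)=\sum_j\sum_Sp_S\,\nu_{S,j}(f).$$
For $\xi\ge0$, apply Theorem 1 with $d_{(S,\{j\})}=p_SK/(K+\xi)$, so that $b_j=\xi/(K+\xi)$. We obtain the following criterion:
$$\bar\nu(f)\le \frac{\xi}{K}\deg f\ \text{ for all multihomogeneous } f\quad\Longrightarrow\quad \text{sum DoF}\ \ge\ \frac{KJ}{K+\xi}.\tag{6}$$
By rate splitting, $p$ may use any subsets of members of $\mathcal S$. We first assume that $\mathcal S$ is connected, and verify (6) with $\xi=J-K$.

*Step 1: Reduction to square matrices.* Let $f$ be multihomogeneous with row degrees $a_j$. For a $K\times K$ matrix $G$, write
$$f(AG)=(\det G)^\mu F(G;A),$$
where $F$ is not divisible by $\det G$. The polynomial $F$ is homogeneous in each column of $G$. Define $\alpha_k$, $w_S$ and $\delta_{lk}$ for $F$ as in Lemma 3, and put $e=\sum_k\alpha_k=\deg f-K\mu$.

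Let $v\ne0$ be supported in $S$, let $A_j\ne0$, and suppose that $Gv=0$ and $A_jG=0$. For any $G'$, row $j$ of $A(G+tG')$ equals $tA_jG'$. Dividing that row by $t$ gives a matrix that is polynomial in $t$ and lies in $\Lambda_{(S,\{j\})}$ at $t=0$. Hence
$$f(A(G+tG'))=O(t^{a_j+\nu_{S,j}}).$$
The matrices of rank $K-1$ are dense in the linear space $\{G: Gv=0,\ A_jG=0\}$, and $\det G$ has order one at each of them. So $F(\cdot\,;A)$ has order at least $a_j+\nu_{S,j}-\mu$ on this entire space.

By the definition of $w_S$, we can choose $v$ and a partial derivative of $F$ in $G$, of order $w_S$, that is not identically zero on $\{Gv=0\}$. Identify $\{Gv=0\}$ with the $K\times(K-1)$ matrices by deleting a column $k$ with $v_k\ne0$. The restricted derivative satisfies the hypothesis of Lemma 4 with $\varepsilon_j=a_j+\nu_{S,j}-\mu-w_S$.

Apply Lemma 4 and average over $S$. Whenever $J\ge Kq^{K-1}$, we get
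$$\frac{\bar\nu(f)+\deg f}{J}\le\mu+\sum_Sp_Sw_S+\frac e{Kq}.$$
Since $\mu+e/K=(\deg f)/K$, the desired bound $\bar\nu(f)\le(J/K-1)\deg f$ will follow from
$$\sum_Sp_Sw_S\le\frac eK\Big(1-\frac1q\Big).\tag{7}$$

*Step 2: Proof of (7).* Since $\det G$ is irreducible and does not divide $F$, we have $w_{[1:K]}=0$. Fix $l$. By Lemma 3(a), the substitution $G^l\mapsto G^l+\sum_{k\ne l}t_kG^k$ produces some monomial $\prod_kt_k^{n_k}$ of degree $\alpha_l$. Lemma 3(a) also bounds the degree in any subset of the $t_k$. Thus
$$\sum_{k\ne l}n_k=\alpha_l,\qquad \sum_{k\in S\setminus\{l\}}n_k\le\alpha_l-w_S\quad\text{for every } S\ni l.\tag{8}$$

For (b), let $p$ be uniform on the sets of size $\tau$. Average (8) over these sets $S\ni l$, and then over $l$. This gives
$$\sum_Sp_Sw_S\le\frac eK\Big(1-\frac{\tau-1}{K-1}\Big).$$
So (7) holds with $q=\lceil(K-1)/(\tau-1)\rceil$, and (b) is proved.

For a general connected $\mathcal S$, choose a spanning tree of the transmitter graph. Give each edge the probability $2/(K(K-1))$. Give each singleton $\{k\}$ the probability $1/K-\Delta_k/(K(K-1))$, where $\Delta_k$ is the degree of $k$ in the tree. Since $w_{\{k\}}=\alpha_k$,
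$$\sum_Sp_Sw_S=\frac eK-\frac1{K(K-1)}\sum_{\text{edges }\{k,l\}}(\delta_{kl}+\delta_{lk}).$$
By (8), $\alpha_l\le\sum_{k\ne l}\delta_{lk}$. By Lemma 3(b), each $\delta_{lk}$ is at most the sum of the $\delta$'s along the tree path from $l$ to $k$. Each directed edge lies on at most $K^2/4$ such paths, so
$$e\le\frac{K^2}4\sum_{\text{edges }\{k,l\}}(\delta_{kl}+\delta_{lk}).$$
Hence (7) holds with $q=K^3$. The hypothesis $J\ge K^{3K}$ ensures $J\ge Kq^{K-1}$.

*Step 3: Several components.* Let $\bar\nu_i$ be defined by the distribution just chosen for component $i$. Let $f$ be multihomogeneous, with degree $e_i$ in the columns of that component. Fix the other columns so that $f$ remains nonzero, and pass to a multihomogeneous component. Neither operation lowers the relevant orders. Steps 1 and 2 therefore give
$$\bar\nu_i(f)\le(J/K_i-1)\,e_i.$$
If $K_i=1$, the resulting polynomial is a monomial and this bound is immediate.

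Let component $i$ deliver $bK_i/(J-K_i)$ DoF to each receiver, split according to its distribution, where $b=1/(1+\rho)$. Then every $b_j$ equals $b$. The left side of (2) is at most $b\sum_ie_i=b\deg f$, which is its right side. Theorem 1 now gives (5). ∎

The next result concerns the entire region, with multicast messages allowed.

**Theorem 3)** Let $H$ be generic. If $J\le3$, then for every $K$ and every message set, $\mathfrak D$ is the set of all $d\ge0$ that satisfy (3). If $K\ge3$, $J\ge4$ and all messages are present, $\mathfrak D$ is strictly smaller than that set.

*Proof of Theorem 3)* Let $J\le3$ and let $d\ge0$ satisfy (3), so that all $b_j\ge0$. We check (2) for irreducible $f$. There are three kinds of message.

1. If $|S_m|>|U_m|$, then $\nu_m(f)=0$.
2. If $|S_m|=|U_m|=2$, then $\nu_m(f)=1$ when $f$ is a constant multiple of the minor on $U_m\times S_m$. Otherwise $\nu_m(f)=0$.
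3. If $S_m=\{k\}$, then $\nu_m(f)$ is the least degree, among the monomials of $f$, in the variables $A_{jk}$ with $j\in U_m$.

If $f$ is a multiple of the $2\times2$ minor on $U\times S$, then (2) is exactly (3). Otherwise only the third kind contributes. In that case take any monomial $\prod A_{jk}^{n_{jk}}$ of $f$. Using (3) with $|S|=1$,
$$\sum_m\nu_m(f)d_m\le\sum_{j,k}n_{jk}\sum_{m:\ S_m=\{k\},\ j\in U_m}d_m\le\sum_{j,k}n_{jk}b_j\le\sum_ja_j(f)b_j.$$
Theorem 1 and Lemma 2 prove the first claim.

For the second claim, use only the four messages
$$m_1=(\{1,3\},\{1\}),\quad m_2=(\{2,3\},\{2\}),\quad m_3=(\{3\},\{3,4\}),\quad m_0=(\{1,2,3\},\{3,4\}).$$
Take $d_1=d_2=2/3$ and $d_3=d_0=1/3$. Then $b_j=1/3$ for $j\le4$, and $b_j=1$ for $j>4$.

This tuple satisfies (3). If $U\subseteq[1:4]$, the left side is at most $1/3$ when $|U|=1$, and at most $2/3$ otherwise. If $U\not\subseteq[1:4]$, the right side is at least $1+(|U|-1)/3$. This suffices when $|U|\le2$, where the left side is at most $1$. It also suffices when $|U|\ge3$ and $U$ meets $[1:4]$, where the left side is at most $4/3$. In the remaining case the left side is at most $2$ and the right side is at least $3$.

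However, the tuple is not achievable. The transmitters beyond the third have no messages and can be ignored. Consider the three pairs of linear forms
$$(X_1,H_1X),\qquad (X_2,H_2X),\qquad (H_3X,H_4X).$$
Their kernels are three independent lines in $\mathbb C^3$. So in a suitable basis these pairs span the three coordinate planes. By Han's inequality, twice the entropy of $[X^n]$ is at most the sum of the entropies of the three rounded pairs, plus $O(n)$. Here all entropies are conditioned on $m_0$.

Reveal $m_1$, $m_2$ and $m_3$ to the three pairs respectively, and apply (4). In DoF units this gives
$$2(d_1+d_2+d_3)\le(d_1+b_1)+(d_2+b_2)+(d_3+b_3+b_4).$$
For our tuple this reads $10/3\le3$, which is false. ∎

Finally, we apply Theorem 1 to networks with many transmitters.

**Theorem 4)** Let $H$ be generic, and let $d_\Sigma$ be the sum DoF of the cooperative X network of order $\tau$.

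(a) If $\tau=2$ and $K\ge4J$, then $d_\Sigma\ge KJ/(K+J-\sqrt J/8)$.

(b) If $2\le\tau\le\min(K,J-1)$ and $B=\lfloor((K-1)/(\tau-1))^{1/(J-\tau)}\rfloor$, then
$$d_\Sigma\ge J-\frac{J^2}{KB^{\tau-1}}.$$

*Remarks:*

1. For $K=4J$, the bound in (a) exceeds the non-cooperative sum DoF by $\sqrt J/50-O(1)$.
2. For fixed $J$ and $\tau$, part (b) gives $J-d_\Sigma=O(K^{-(J-1)/(J-\tau)})$. We prove no converse to match (a) or (b).

*Proof of Theorem 4)* We use (6) with $p$ uniform on the sets of size $\tau$. Let $f$ be multihomogeneous with column degrees $\alpha_k$, and put $\alpha=(\deg f)/K$.

(a) Apply Lemma 3 to $f$ itself. Put $s_{kl}=\delta_{kl}+\delta_{lk}$ and $s_{kk}=0$. Then $s$ is nonnegative and satisfies the triangle inequality, and $|\alpha_k-\alpha_l|\le s_{kl}$. Let $r_k$ be the average of $s_{kl}$ over $l\in[1:K]$, and let $r$ be the average of the $r_k$. It follows that
$$s_{kl}\le r_k+r_l,\qquad|\alpha_k-\alpha|\le r_k.$$

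Let $A$ maximize $|f(A)|^2\exp(-\|A\|_F^2)$, and put $\Gamma=A^*A$. Scaling column $k$ shows that $\Gamma_{kk}=\alpha_k$.

Let $v$ be a unit vector supported in $S=\{k,l\}$. The polynomial $t\mapsto f(A+(t-1)Avv^*)$ is divisible by $t^{w_S}$. By the maximum principle, on each circle $|t|=R>1$ it attains modulus at least $R^{w_S}|f(A)|$. The maximality of $A$ therefore gives
$$R^{2w_S}\le\exp\big((R^2-1)\|Av\|^2\big).$$
Letting $R\downarrow1$ yields $\|Av\|^2\ge w_S$. Thus the $S\times S$ block of $\Gamma-w_SI$ is positive semidefinite, and
$$|\Gamma_{kl}|\le\sqrt{\delta_{kl}\delta_{lk}}\le s_{kl}/2.$$

Since $K\ge4J$, we can choose $2J$ indices with $r_k\le2r$. On these indices, every entry of $\Gamma-\alpha I$ has modulus at most $2r$. Since $\Gamma$ has rank at most $J$, this $2J\times2J$ block has the eigenvalue $-\alpha$ at least $J$ times. Comparing Frobenius norms, as in the Welch bound, gives
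$$J\alpha^2\le(2J)^2(2r)^2,\qquad\text{so}\qquad r\ge\frac{\alpha}{4\sqrt J}.$$

Finally, $\nu_{S,j}\le w_S=(\alpha_k+\alpha_l-s_{kl})/2$. Hence
$$\bar\nu(f)\le J(\alpha-r/2)\le(J-\sqrt J/8)\,\alpha,$$
and (6) applies.

(b) Put $c=J-\tau$, and fix $j$ and $l$. Ignoring row $j$, regard each column as a point of $\mathbb C^{\tau-1}\times\mathbb C^c$. Fix row $j$, and fix the first part of column $l$ to a vector $\theta$ with nonzero entries, in such a way that $f$ remains nonzero.

For a dense set of values of the other columns, we obtain a nonzero polynomial of degree at most $\alpha_l$ on $\{\theta\}\times\mathbb C^c$. For each $S\ni l$, it has order at least $\nu_{S,j}$ where this slice meets the span of the columns in $S\setminus\{l\}$.

Choose $\tau-1$ disjoint groups of $B^c$ columns other than $l$. Let the columns of group $i$ tend to the points
$$(\theta_i\mathbf e_i,\ B^{i-1}x),\qquad x\in\{0,\dots,B-1\}^c,$$
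where $\mathbf e_i$ is the $i$th unit vector. Consider the sets $S$ that consist of $l$ and one column from each group. Their intersection points tend, one to one, to the points of the grid $\{0,\dots,B^{\tau-1}-1\}^c$.

By the limit principle and the grid bound, the average of $\nu_{S,j}$ over these sets is at most $\alpha_l/B^{\tau-1}$. Average over all choices of the groups and over $l$, and sum over $j$. This gives (6) with $\xi=J/B^{\tau-1}$. The claim follows because $KJ/(K+\xi)\ge J-J\xi/K$. ∎

## CONCLUSION

We gave an alignment scheme for single-antenna Gaussian networks with generic gains and arbitrary message sets. It achieves the entire DoF region when there are at most three receivers. It also achieves the sum DoF of every cooperative X network with sufficiently many receivers, and there only the connected components of the cooperation pattern matter. We do not claim that Theorem 1 is tight for every message set. The general region for four or more receivers, the smallest valid thresholds in Theorem 2, and the tightness of Theorem 4 are not settled here.

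## APPENDIX

*A. Proof of Lemma 1*

Let $\mathcal X$ be a smooth complex projective variety of dimension $N\ge2$. We use two published results.

**(V1)** [16] The volume function is continuously differentiable on the cone of big real divisor classes. For a big rational class $\Delta$ and a prime divisor $E$,
$$\frac{d}{dt}\operatorname{vol}(\Delta+tE)\Big|_{t=0}=N\operatorname{vol}_{\mathcal X|E}(\Delta),$$
where $\operatorname{vol}_{\mathcal X|E}$ is the restricted volume.

**(V2)** [17, Theorem C, Remark 2.9, Theorem 2.13] Let $\Delta$ be a big rational class. A prime divisor $E$ with $\operatorname{vol}_{\mathcal X|E}(\Delta)>0$ is not contained in the augmented base locus of $\Delta$, which is a proper closed subset of $\mathcal X$. For every prime divisor $E$ not contained in that locus,
$$\operatorname{vol}_{\mathcal X|E}(\Delta)=\lim_{t\to\infty} \frac{M_t^{N-1}\cdot\widetilde E}{t^{N-1}}.$$
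Here $t$ runs over sufficiently divisible integers, $M_t$ is the moving part of $|t\Delta|$ on a resolution of its base ideal, and $\widetilde E$ is the strict transform of $E$.

If $K=J=1$, the lemma holds with $C=\mathbb P^1$, $A$ the coordinate function, and $\lambda$ large. So let $N=JK\ge2$.

Compactify the matrix space, row by row, to $(\mathbb P^K)^J$. Call $m$ *constrained* if $d_m>0$ and $|U_m|\ge|S_m|$. The varieties $\Lambda_m$ of constrained messages are distinct and proper. Each corresponding $\nu_m$ is the divisorial valuation obtained by blowing up the generic point of $\Lambda_m$.

Choose a smooth projective $\mathcal X$, with a birational morphism to $(\mathbb P^K)^J$, on which these valuations are the orders along distinct prime divisors $E_m$. Let $\Pi_j$ be the pullback of the hyperplane class of factor $j$. For $y,u\ge0$, define
$$\Delta(y,u)=\sum_jy_j\Pi_j-\sum_mu_mE_m,\qquad \ell(y,u)=\sum_j(b_j+\eta/2)y_j-\sum_md_mu_m,$$
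where $m$ ranges over the constrained messages.

*Step 1: Maximizing the volume.* Suppose that $\Delta(y,u)$ is big and that $(y,u)$ is rational. A nonzero section of a multiple $t\Delta(y,u)$ is a polynomial $f$ with $a_j(f)\le ty_j$ and $\nu_m(f)\ge tu_m$. So (2) gives
$$\sum_md_mu_m\le\sum_jb_jy_j.\tag{9}$$
The class $\sum_j\Pi_j$ is big. By adding a small multiple of it and approximating by rationals, we extend (9) to every pseudoeffective $\Delta(y,u)$.

By (9), the set of $(y,u)\ge0$ with $\Delta(y,u)$ pseudoeffective and $\ell(y,u)=1$ is compact. It contains a point where $\Delta$ is big. Let $\Delta^*$ maximize the volume on this set, and put $\kappa=\operatorname{vol}(\Delta^*)>0$.

By homogeneity, $\operatorname{vol}(\Delta(y,u))\le\kappa\,\ell(y,u)^N$ for $(y,u)\ge0$ near the maximizer, with equality at the maximizer. Taking right derivatives in $u_m$ and in $y_j$ gives
$$\frac1N\,\partial_{E_m}\!\operatorname{vol}(\Delta^*)\ge\kappa d_m,\qquad \frac1N\,\partial_{\Pi_j}\!\operatorname{vol}(\Delta^*)\le\kappa(b_j+\eta/2).$$
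By (V1), these inequalities hold up to an arbitrarily small error at a nearby big rational class $\Delta$. In particular $\operatorname{vol}_{\mathcal X|E_m}(\Delta)>0$.

Represent $\Pi_j$ by the pullback of a very general hyperplane. This is a prime divisor that is not contained in the augmented base locus. Its strict and total transforms agree on each of the countably many resolutions in (V2). Thus, for a large and divisible $t$ and $\lambda=\kappa t^{N-1}$, (V2) gives
$$M_t^{N-1}\cdot\widetilde E_m\ge\lambda(d_m-\eta),\qquad M_t^{N-1}\cdot\Pi_j\le\lambda(b_j+\eta).\tag{10}$$

*Step 2: Cutting out the curve.* The system $|M_t|$ is base-point free, and for large $t$ it defines a map that is birational onto its image. Let $C$ be the intersection of $N-1$ very general members. By Bertini's theorems:

- $C$ is smooth and irreducible;
- it meets each $\widetilde E_m$ transversally;
- it avoids any prescribed closed set of codimension at least two;
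- it lies in none of a prescribed countable family of hypersurfaces.

Apply the last property to the pullbacks of the hyperplanes at infinity and of all hypersurfaces defined over $\mathbb Q$. The coordinate functions $A$ on $C$ then have property 1. Let $B_j$ be the pullback to $C$ of the $j$th hyperplane at infinity. Then (10) gives property 2.

Let $m$ be constrained. On a dense open subset of $\Lambda_m$, the submatrix on $U_m\times S_m$ has a one-dimensional kernel, and no row in $T_m$ annihilates that kernel. The divisor $\widetilde E_m$ dominates $\Lambda_m$. So its points that do not map into this open subset form a closed set of codimension at least two. The intersections $\widetilde E_m\cap\widetilde E_{m'}$ also have codimension at least two.

Choose $C$ to avoid all these sets. Let $\mathcal Z_m$ be $C\cap\widetilde E_m$, with surplus points discarded. For large $\lambda$, (10) gives properties 3 and 4 for $m$.

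If $d_m=0$, take $\mathcal Z_m=\emptyset$. If $|U_m|<|S_m|$, every matrix with all minors nonzero has a vector as in property 4. All but finitely many points of $C$ give such a matrix, so we can take $\lfloor\lambda d_m\rfloor$ unused points for $\mathcal Z_m$. ∎

*B. Proof of Lemma 3*

(a) Put $t_k=t\theta_k$, and display only the $l$th argument of $F$. By homogeneity,
$$F\Big(G^l+t\sum_k\theta_kG^k\Big)=t^{\alpha_l}\,F\Big(\sum_k\theta_kG^k+t^{-1}G^l\Big).$$
The order of the last factor in $t^{-1}$ is the least order of $F$ on the linear space $G^l=\sum_k\theta_kG^k$. As $\theta$ varies, the union of these spaces is dense in the set where the columns in $S$ are dependent. So for general $\theta$ this order is $w_S$, and the degree in $t$ is $\alpha_l-w_S$.

(b) Consider the operators
$$\mathsf X=G^i\cdot\partial/\partial G^l,\qquad \mathsf Y=G^k\cdot\partial/\partial G^i,\qquad \mathsf Z=G^k\cdot\partial/\partial G^l.$$
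They satisfy $\mathsf Y\mathsf X-\mathsf X\mathsf Y=\mathsf Z$, and $\mathsf Z$ commutes with $\mathsf X$ and $\mathsf Y$. By (a) and Taylor's formula, the numbers $\delta_{li}$, $\delta_{ik}$ and $\delta_{lk}$ are the largest powers of $\mathsf X$, $\mathsf Y$ and $\mathsf Z$, respectively, that do not annihilate $F$.

It therefore suffices to prove, for any polynomial $F$ and $a+b\ge1$, that
$$\mathsf X^aF=\mathsf Y^bF=0\quad\Longrightarrow\quad \mathsf Z^{a+b-1}F=0.$$
We use induction on $a+b$. If $a=0$ or $b=0$, then $F=0$. Otherwise put
$$F_1=(\mathsf X\mathsf Y+a\mathsf Z)F,\qquad F_2=(\mathsf Y\mathsf X-b\mathsf Z)F.$$
We have the identities $\mathsf X^a\mathsf Y=\mathsf Y\mathsf X^a-a\mathsf Z\mathsf X^{a-1}$ and $\mathsf Y^b\mathsf X=\mathsf X\mathsf Y^b+b\mathsf Z\mathsf Y^{b-1}$. They give
$$\mathsf X^{a-1}F_1=\mathsf Y^bF_1=0,\qquad \mathsf X^aF_2=\mathsf Y^{b-1}F_2=0.$$
By induction, $\mathsf Z^{a+b-2}$ annihilates $F_1-F_2=(a+b-1)\mathsf ZF$. ∎

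*C. Proof of Lemma 4*

By averaging over subsets of the rows, we may assume that $J=Kq^{K-1}$. By the limit principle, the hypothesis holds for every $A$ with nonzero rows. We let the rows collide in $K$ small grids, a standard degeneration in polynomial interpolation.

Index the rows by pairs $(i,x)$ with $i\in[1:K]$ and $x\in[1:q]^{K-1}$. Let row $(i,x)$ have the entry $1$ in position $i$ and the entries of $-tx$ elsewhere. Its condition on $G$ is then $G_i=txG'$, where $G'$ is the square matrix obtained by deleting row $i$ of $G$. Let $\Phi_t$ be a corresponding polynomial with unit coefficient norm. Along a sequence $t\to0$, it converges to some $\Phi_0\ne0$.

Fix $i$, and let $r_i$ be the least degree in row $i$ of a monomial of $\Phi_0$. Fix an invertible $G'$ for which $x\mapsto\Phi_0(xG',G')$ has order exactly $r_i$ at the origin. The polynomial
$$x\mapsto\Phi_t(txG',G')$$
has order at least $\varepsilon_{(i,x)}$ at each grid point $x$. For small $t$, its part of degree $r_i$ has norm at least a positive constant times $|t|^{r_i}$. Its parts of higher degree are $O(|t|^{r_i+1})$.

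After normalization, a subsequence therefore converges to a nonzero polynomial of degree at most $r_i$ with the same lower bounds on its orders. By the grid bound, the average of $\varepsilon_{(i,x)}$ over $x$ is at most $r_i/q$. Any one monomial of $\Phi_0$ shows that $\sum_ir_i\le e$. Averaging over $i$ proves the lemma. ∎
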